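# How Much of the Data Reaches the Last Module? Sample Extinction in Asynchronous Decoupled Greedy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous Decoupled Greedy Learning (DGL) removes forward locking by placing a replay buffer between consecutive modules. Such a buffer overwrites some entries unread and serves others twice, and every duplicate is passed on as if it were new. We determine the fraction of the data stream that reaches the last of $J$ equally fast modules when the buffers have size $M$. For the published buffer rule and large $M$, the copies of a sample form a critical branching process in the depth variable, and the fraction is $(1+J/\sqrt{\pi M})^{-1}+o(1)$. For every fixed $M$ it is $\Theta(J^{-1/2})$. Retaining a fixed share of the data therefore takes buffers quadratic in the depth. We then give a paced rule, also free of waiting and feedback, that delivers distinct samples at the asymptotic rate $\frac{M}{\log J}(1-J^{-1/M})$. Logarithmic buffers thus suffice. This rate is optimal among feedback-free rules that never write a sample twice, and within a factor $1-1/e$ of optimal among all feedback-free rules.

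## 1. Introduction

Back-propagation forces the modules of a network to wait for one another (Jaderberg et al., 2017). Belilovsky et al. (2020, 2021) remove these waits in two steps. Local losses make each module independent of its successors. Replay buffers then let it keep training when its predecessor is late.

Their convergence analysis covers the synchronous algorithm, in which every module sees every sample. The asynchronous algorithm lacks this property even when all workers have the same average speed. A worker that is briefly ahead overwrites entries nobody has read. A worker that runs out of new input repeats an old entry, and its output competes with new data in the next buffer. These effects compound with depth, although every module keeps updating at full speed.

We ask **what fraction of the stream ever reaches module $J$, and how large the buffers must be to keep that fraction constant.** The answer is a buffer of order $J^2$ for the published rule and of order $\log J$ for the best feedback-free rule.

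Section 2 defines the model and the paced rule. Section 3 states the results, and Section 4 evaluates them in concrete settings. Section 5 discusses earlier work. The proofs are in the Appendix.

## 2. Sample Flow in Asynchronous DGL

### 2.1 Preliminaries

Algorithm 2 of Belilovsky et al. (2021) activates a random worker at each iteration. We study the uniform distribution, which is their case of no slowdown. Equivalently, worker $j$ acts at the *ticks* of a unit-rate Poisson clock $N_j$, and the clocks are independent.

At a tick, worker 1 draws a new sample from the stream, while worker $j>1$ reads one entry of buffer $j-1$. The worker updates its module and may write the resulting activation to buffer $j$, which holds $M$ entries. Each activation derives from one sample. "Sample" may be read as "mini-batch" throughout.

A *protocol* specifies the reads and writes. Let $n_j(T)$ be the expected number of distinct samples processed by worker $j$ up to time $T$. The *throughput* of the protocol is $\limsup_{T\to\infty}n_J(T)/T$, which is at most 1.

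A protocol is *feedback-free* if the actions of worker $j$, and hence the samples held in buffer $j$, are determined by $N_1,\dots,N_j$ and by randomness independent of the clocks. It is *write-once* if no sample is written twice to the same buffer.

### 2.2 The Replay Rule

In the rule of Belilovsky et al., every activation is written and replaces the oldest entry. A read selects the newest among the entries that have been read least often. This rule is feedback-free.

We denote its throughput by $\rho(J,M)$. This is the long-run fraction of the stream that reaches worker $J$. It does not depend on the losses, on the architecture, or on whether entries are quantized.

### 2.3 Paced Replay

Our alternative uses a common wall clock, a period $q$ and a stagger $D$. Label $n\ge1$ has, at worker $j$, the window

$$W_{n,j}=[\,nq+jD,\ (n+M)q+(j-1)D\,].$$

> **Algorithm 1: Paced replay, worker $j$ at a tick at time $t$**
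>
> 1. Call $n$ *eligible* if $t\in W_{n,j}$, worker $j$ has not yet served $n$, and either $j=1$ or buffer $j-1$ holds label $n$.
> 2. If some label is eligible, *serve* the smallest one, $n$: train on it and, if $j<J$, write the activation with its label to cell $n\bmod M$ of buffer $j$. Worker 1 gives the label to a new sample.
> 3. Otherwise train on any available input and write nothing.

This protocol is feedback-free and write-once. After receiving its first input, a worker never waits.

## 3. Theoretical Analysis

Put
$$u_M=\binom{2M}{M}4^{-M}\sim(\pi M)^{-1/2}.$$
This number is the loss in a single buffer.

**Proposition 1.** For all $J$ and $M$, we have $\rho(2,M)=1-u_M$ and $\rho(J,M)\ge(1-u_M)^{J-1}$.

Duplicates give a sample further chances to survive, so the true decay is slower than geometric. Let $Z_J$ be the number of times worker $J$ processes a typical sample.

**Theorem 2 (Large buffers).**
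$$\lim_{M\to\infty}\ \sup_{J\ge1}\ \left|\rho(J,M)-\frac1{1+(J-1)u_M}\right|=0.$$
Moreover, if $M\to\infty$ and $Ju_M\to\tau\in(0,\infty)$, then $\mathbb P(Z_J=z)\to\tau^{z-1}/(1+\tau)^{z+1}$ for every $z\ge1$.

For fixed $M$, Theorem 2 does not determine the decay in $J$. Copies of one sample then stay close enough to interact, and the exponent changes.

**Theorem 3 (Deep networks).** For every $M$ there are $c_M,C_M>0$ such that
$$c_MJ^{-1/2}\le\rho(J,M)\le C_MJ^{-1/2}\qquad\text{for all }J\ge1.$$

We next compare the replay rule with the best possible. Let $\Phi(x)=(1-e^{-x})/x$.

**Theorem 4 (Optimal throughput).** Put $y=(\log J)/M$. As $J\to\infty$, uniformly in $M\ge1$:

- (a) Paced replay with suitable $q,D$ has throughput at least $(1-o(1))\Phi(y)$.
- (b) Every feedback-free write-once protocol has throughput at most $(1+o(1))\Phi(y)$.
- (c) Every feedback-free protocol has throughput at most $(1+o(1))\min(1,1/y)$.

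The ratio $\Phi(y)/\min(1,1/y)$ is at least $1-1/e$, and it tends to 1 as $y\to0$ or $y\to\infty$. For fixed $M$, in particular, the optimal feedback-free throughput is $(1+o(1))M/\log J$.

**Corollary 5.** Fix $r\in(0,1)$. As $J\to\infty$, the smallest buffer size that gives throughput at least $r$ is asymptotic to

$$\frac1\pi\Big(\frac r{1-r}\Big)^2J^2\quad\text{for the replay rule},\qquad\frac{\log J}{\Phi^{-1}(r)}\quad\text{for paced replay}.$$

For the replay rule, Theorem 3 forces $M\to\infty$, and Theorem 2 then gives the constant. For paced replay, use Theorem 4(a,b) and the fact that $\Phi$ is continuous and strictly decreasing.

Throughput limits statistical accuracy. Suppose the earlier modules are frozen and the last one estimates the mean of a unit-variance Gaussian. Given the clocks, its minimax squared error is the reciprocal of the number of distinct samples it has received. By Jensen's inequality the error is at least $1/n_J(T)$. At fixed $M$, the replay rule therefore needs order $\sqrt J$ times as many updates as synchronous DGL to reach the same small error.

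## 4. Numerical Illustration

The following numbers are evaluations of the formulas. We ran no training experiments.

The quantization experiments of Belilovsky et al. (2021) use buffers of two mini-batches. With no slowdown, Proposition 1 says that $3/8$ of the mini-batches do not get past the first buffer.

With fifty entries, the loss in the first buffer is $8.0\%$. With six workers, the retained fraction is then at least $0.66$, and the approximation of Theorem 2 gives $0.72$.

For a throughput of $0.9$ in a deep network, Corollary 5 gives $M\approx25.8\,J^2$ for the replay rule and $M\approx4.66\log J$ for paced replay.

## 5. Related Work

The model and the replay rule are due to Belilovsky et al. (2020, 2021). Recent analyses of local learning study the drift of each module's input distribution (Wu et al., 2026) or the relation between local and global objectives (Dai et al., 2026). We know of no earlier analysis of the samples lost along a chain of replay buffers.

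The closest probabilistic work concerns linear loss networks (Momčilović and Squillante, 2011; see also Jelenković et al., 2005). Our case $M=1$ is a system of coalescing random walks, essentially their bufferless line, and its square-root decay is not new. For $M>1$ the replay rule both duplicates and reorders samples. Lineages can then cross, and consecutive buffers are dependent because they share a clock. Theorems 2 and 3 handle these effects.

For cascades of noisy channels, Niesen et al. (2007) show that logarithmic memory suffices for a constant rate. Yang et al. (2021) obtain rates of order $1/\log J$ for batched codes with bounded batch size, and Vellambi et al. (2010) study finite buffers with feedback. Our proof of Theorem 4(c) adapts the bottleneck-link idea of Yang et al. The new content of Theorem 4 is the sharp function $\Phi$ for asynchronous workers that forward without coding.

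Several tools are borrowed. Bracket matching goes back to Meshalkin (1959). The Lyapunov method for coalescence times follows work on drainage networks and directed forests (Coletti et al., 2009; Coupier et al., 2021). The recursion used for paced replay is the classical one for queues in series (Glynn and Whitt, 1991).

## 6. Conclusion

A chain of replay buffers keeps every worker busy while replacing distinct samples with duplicates. Under the published rule, limiting this loss takes buffers quadratic in the depth. Keeping replays local and pacing new samples reduces the requirement to a logarithm.

These results count samples and do not predict test accuracy. A lost sample still affects earlier modules, and it is offered again in the next epoch. Unequal worker speeds, and the exact constant for protocols that write samples repeatedly when $M\asymp\log J$, remain open.

## Appendix A. Proofs

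### A.1 The Stationary System and Proposition 1

After $M$ writes with no read in between, a buffer holds $M$ unread entries regardless of its earlier state. The initial condition therefore affects only finitely many samples. In A.1–A.3 we run the replay rule on the whole time axis, with clocks $N_j$ for all $j\in\mathbb Z$.

A tick of $N_j$, said to be at *level* $j$, is both a read of buffer $j-1$ and a write to buffer $j$. Its *parent* is the write whose entry it reads. A tick is a *replay* if it is not the first child of its parent. It is *lost* if it has no child, *doubled* if it has at least two, and *irregular* in either case.

Under the Palm law $\mathbb P^0$, the clock in question has an added tick at time 0. The *copies* of a typical sample are this tick of $N_1$ and its descendants. Then $Z_k$ counts the copies at level $k$, and $\rho(k,M)=\mathbb P^0(Z_k>0)$.

We use three standard facts.

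- **Mass transport.** If a translation-covariant map sends a stationary set $A$ of ticks into $N_j$, the expected number of preimages of a typical tick equals the intensity of $A$. Thus *the expected number of copies in $A\subset N_k$ is the intensity of $A$*. In particular $\mathbb E^0Z_k=1$.
- **Harris' inequality.** An increasing event and a decreasing event of a Poisson process are negatively correlated (Last and Penrose, 2017).
- **Persistence.** By reflection, a simple random walk stays at or above $-h$ for $\ell$ steps with probability at most $C(h+1)/\sqrt\ell$. The same bound holds for $\ell$ units of time at jump rate 2.

Write $u=u_M$. In each buffer, regard writes as opening brackets and reads as closing brackets, and let $m(a)$ be the read that closes the write $a$. By recurrence of the random walk, $m:N_j\to N_{j+1}$ is a bijection. It does not depend on $M$.

**Lemma 6.**

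- (i) A write $a$ is lost if and only if at least $M$ writes lie in $(a,m(a))$. Otherwise $m(a)$ is its first child.
- (ii) A read $b$ is a replay if and only if, for every $n\le M$, at least $n$ reads lie strictly between $b$ and the $n$-th last write before it. This event is increasing in the reads and decreasing in the writes.
- (iii) Lost ticks and replays each have intensity $u$. Third and later children have intensity $O(e^{-cM})$. Hence doubled ticks have intensity $u-O(e^{-cM})$.

*Proof.* We claim that the unread entries are exactly the unclosed writes among the last $M$. This holds after $M$ consecutive writes and is preserved by a write. A read closes the newest unclosed write. If that write is still stored, it is the newest unread entry and the rule selects it. Otherwise no stored entry is unread, and the read is a replay. This proves the claim and (i).

Part (ii) says that $m^{-1}(b)$ is not among the last $M$ writes, so it follows from (i).

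By the Catalan count, exactly $n$ writes lie in $(a,m(a))$ with probability
$$\tfrac1{n+1}\tbinom{2n}{n}2^{-2n-1}=u_n-u_{n+1}.$$
So lost ticks have intensity $u$, as do their images under $m$, which are the replays. A third or later child occurs only when all $M$ entries have been read at least twice. That requires $2M$ reads since the $M$-th last write, an event of probability $O(e^{-cM})$. ∎

The times $m^r(0)$ are stopping times. By the strong Markov property, the events "$m^r(0)$ is lost" are independent, each with probability $u$. This proves Proposition 1.

### A.2 Proof of Theorem 2

We show that losses and duplications rarely strike two copies at nearby levels. The number of copies then evolves as a birth–death process.

Call a tick $b$ *$L$-slow* if it is a replay or $b-m^{-1}(b)>L/3$. This event is increasing in the clock of $b$, and its Palm probability is at most $u+CL^{-1/2}$.

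**Lemma 7 (Localization).** For every $\varepsilon>0$ there is $L$ such that, for all large $M$, each of the following sets has intensity at most $\varepsilon u$:

- (a) replays that occur more than $L$ after their parent;
- (b) irregular ticks $a$ for which one of $a,m^{-1}(a),m^{-2}(a)$ is $L$-slow.

*Proof.* Both sets shrink as $L$ grows.

(a) Put a read at 0. Let $-t_K$ be the time of the $K$-th last write, and let $\nu$ count the reads in $(-t_K,0)$. Take $M\ge2K$. Given the history on $[-t_K,0]$, Lemma 6(ii) and persistence bound the probability of a replay by $C(\nu+1)u$.

A replay can select an entry older than these $K$ only if each of the $K$ has been read twice, which forces $\nu\ge2K$. The intensity in (a) is thus at most
$$Cu\,\mathbb E\big[(\nu+1)\mathbf 1\{\nu\ge2K\text{ or }t_K>L\}\big].$$
Here $\nu$ is a sum of $K$ independent geometric variables of mean 1. Choose $K$ large, and then $L$ large.

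(b) Put the tick at $0\in N_i$, and let $V$ be the event that one of the three ticks is $L$-slow. Then $\mathbb P^0(V)\le\beta:=3(u+CL^{-1/2})$. Being lost depends on positive times and $V$ on negative times, so lost ticks contribute at most $\beta u$.

By (a), for a suitable $L_0$, all doubled ticks outside a set of intensity $\varepsilon u/2$ satisfy
$$G=\{\text{buffer }i\text{ has a replay in }(0,L_0]\}.$$
This event depends only on $(N_i,N_{i+1})$ and is decreasing in $N_i$. Hence $\mathbb P^0(G)\le\mathbb P(G)\le L_0u$.

Slowness of 0 depends only on $(N_{i-1},N_i)$ and is increasing in $N_i$. By Harris' inequality it is negatively correlated with $G$. Slowness of $m^{-1}(0)$ or $m^{-2}(0)$ is independent of $(N_i,N_{i+1})$, by the strong Markov property in reversed time. Thus $\mathbb P^0(G\cap V)\le L_0u\beta$. Take $L$ and $M$ large. ∎

For an interval $I$, let $\mathsf L_i(I)$ be the event that buffer $i$ has a lost write in $I$. Let $\mathsf R_i(I)$ be the event that it has a replay in $I$. We call these *defects on $I$*. Each has probability at most $|I|u$.

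**Lemma 8 (Two defects).** Let $I$ and $I'$ have length $2L$.

- (a) If they are at distance at least $d\ge1$, then a given defect on $I$ and a given defect on $I'$, in any buffers, occur together with probability at most $C_Lu(u+d^{-1/4})$.
- (b) If $i<i'$, then $\mathsf R_i(I)\cap\mathsf R_{i'}(I)$ and $\mathsf R_i(I)\cap\mathsf L_{i'}(I)$ each have probability at most $C_Lu^2$.

*Proof.* (a) Condition on the ticks in $I\cup I'$ of the at most four clocks involved, and let $n$ be their number. It is Poisson, so we may assume $n\le M/2$, and bounds polynomial in $n$ suffice. Collapse the two intervals to points $s<t$, with $\ell=t-s\ge d$. The remaining clocks are Poisson.

Attach a walk to each defect, starting from its point. For $\mathsf L_i$ it runs forward and counts writes minus reads of buffer $i$. For $\mathsf R_i$ it runs backward and counts reads minus writes. By Lemma 6, the defect forces its walk to stay at or above $-n$ for $M-n$ jumps. Except with probability $O(e^{-cM})$, this means *surviving* at or above $-n$ for time $H=M/8$. There are three cases.

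*One walk heads away from the other point.* It uses times disjoint from the first $\min(\ell,H)$ time units of the other walk. Persistence gives the bound $C(n+1)^2u(u+\ell^{-1/2})$.

*The walks head towards each other and $\ell\ge H/2$.* Their first $H/4$ time units are disjoint, which gives $C(n+1)^2u^2$.

*The walks head towards each other and $\ell<H/2$.* Let $A,A'$ be the events that the walks from $s$ and $t$, respectively, survive to the midpoint. Let $\xi,\xi'$ be the increments of the forward walk on the two halves of $[s,t]$. That walk must also survive for time $H/2$ after $t$, so the probability is at most
$$Cu\,\mathbb E\big[(n+1+|\xi|+|\xi'|)\mathbf 1_A\mathbf 1_{A'}\big].$$
The pairs $(\xi,A)$ and $(\xi',A')$ are independent. Also $\mathbb E\xi^2=\mathbb E\xi'^2=\ell$ and $\mathbb P(A),\mathbb P(A')\le C(n+1)\ell^{-1/2}$. Cauchy–Schwarz on each half gives the bound $C(n+1)^3u\ell^{-1/4}$.

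(b) The two replay events are independent if $i'>i+1$. If $i'=i+1$, they share only $N_{i+1}$, in which the first is increasing and the second decreasing, so Harris' inequality applies. For the other pair, collapse $I$ as above. The two walks head in opposite directions and are independent. ∎

**Lemma 9 (Separation).** Let $\mathcal C_k(d)$ be the event that two copies at level $k$ are within distance $d$. For fixed $d$ and $\tau$,
$$u\sum_{k\le\tau/u}\mathbb P^0(\mathcal C_k(d))\to0\qquad(M\to\infty).$$

*Proof.* For distinct ticks $a,b$ of one clock, set
$$f_n(a,b)=\tfrac1n\#\{0\le r<n:|m^r(a)-m^r(b)|\le d\},\qquad\lambda_n=\mathbb E^0\sup_{b\ne0}f_n(0,b).$$
These quantities do not depend on $M$. We first prove that $\lambda_n\to0$.

Define a $\sigma$-finite measure on clock configurations with a marked pair $\{0,t\}\subset N_0$ by
$$\mu(A)=\mathbb E^0\sum_{t\in N_0,\ t>0}\mathbf 1_A(N,t).$$
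By Mecke's formula, under $\mu$ the variable $t$ has Lebesgue measure, and the clocks are Poisson with the two marked ticks added.

Let $\Theta$ apply $m$ to the pair, shift the levels by one, and move the earlier tick of the new pair to time 0. This map is invertible, and it preserves $\mu$ by mass transport. Since $\mu(t\le d)=d$, the mean ergodic theorem shows that $f_n(0,t)$ converges in $L^2(\mu)$ to an invariant function $f$. The averages along $\Theta^{-1}$ have the same limit.

Let $\omega=N_0\cap[0,t]$. The forward averages depend only on $\omega$, on $N_0\cap(t,\infty)$ and on the positive levels. The backward averages depend only on $\omega$, on $N_0\cap(-\infty,0)$ and on the negative levels. Given $\omega$, these two collections are independent. Therefore $f$ is a function of $\omega$ alone.

Suppose $\omega$ has $p$ ticks. With positive probability, buffer 0 has no read in $[0,t]$, and its next events are one read, one write and $p$ reads. The configuration $\omega'$ after applying $\Theta$ then has $p+1$ ticks, whose spacings have an everywhere positive density. By invariance, $f(\omega)=f(\omega')$ for almost every $\omega$ with $p$ ticks and almost every $\omega'$ with $p+1$ ticks. So $f$ is constant. As $\mu$ is infinite and $f\in L^2(\mu)$, we get $f=0$. Hence $\lambda_n^2\le2\int f_n^2\,d\mu\to0$.

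Now take a block of $n$ levels starting at level $k$. Except with probability $2nu$, no copy in the block is irregular, so all copies move by $m$. The fraction of levels in the block that contain a close pair is then at most $Z_k\sum_a\sup_bf_n(a,b)$, where $a$ ranges over the copies at level $k$.

Split according to whether $Z_k>\lambda_n^{-1/2}$. Markov's inequality and mass transport bound the expected fraction by $2nu+2\sqrt{\lambda_n}$. Sum over the blocks, let $M\to\infty$, and then let $n\to\infty$. ∎

*Proof of Theorem 2.* Fix $\tau$ and an integer $R$. Let $\mathcal F_k=\sigma(N_i:i\le k)$. We consider $4\le k\le\tau/u$.

**Step 1: irregular copies are isolated.** Let $\mathcal B_k$ be the event that $Z_{k-3}\le R$ and that, among the copies at levels $k-2,k-1,k$, two are irregular or one has at least three children. We claim that
$$\sum_k\mathbb P^0(\mathcal B_k)\to0.\tag{1}$$

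Fix $\varepsilon$ and take $L$ from Lemma 7. Discard the event that some copy at levels $k-3,\dots,k$ has at least three children, lies in set (b) of that lemma, or has a child in set (a). By mass transport this event has probability at most $12\varepsilon u$.

On what remains, an irregular copy at one of these levels causes a defect in its buffer on $I_a=[a,a+2L]$. Here $a$ may be the copy itself or any of its three nearest ancestors. The defect is of type $\mathsf R$ if the copy is doubled.

Suppose the two irregular copies have the same ancestor at level $k-3$. Then some doubled copy $a$, at a level $i\ge k-3$, has an irregular descendant at a level $i'\in(i,k]$. So $\mathsf R_i(I_a)$ occurs together with a defect of buffer $i'$ on $I_a$. Adding a Palm tick to $N_i$ can only destroy the first event and does not affect the second. By Lemma 8(b) and mass transport, this case has probability at most $C_Lu^2$.

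Otherwise the two copies have distinct ancestors $a,b$ at level $k-3$. Given $\mathcal F_{k-3}$, there are at most $R^2$ such pairs, and the buffers from $k-2$ onwards have their unconditional law. Outside $\mathcal C_{k-3}(d+2L)$, apply Lemma 8(a) to $I_a$ and $I_b$. On that event, use the bound for a single defect. Altogether,
$$\mathbb P^0(\mathcal B_k)\le12\varepsilon u+C_{L,R}\,u\Big(u+d^{-1/4}+\mathbb P^0\big(\mathcal C_{k-3}(d+2L)\big)\Big).$$
Sum over $k$ and use Lemma 9. Letting $M\to\infty$, then $d\to\infty$, then $\varepsilon\to0$ proves (1).

**Step 2: the rates.** Let $a$ be a copy at level $k-2$. Given $\mathcal F_{k-2}$, the time $m(a)$ is a stopping time for $N_{k-1}$. Seen from $m(a)$, the future of $N_{k-1}$ and the whole of $N_k$ and $N_{k+1}$ are therefore independent Poisson processes. They determine $m^2(a)$ and its number of children.

This number thus has the same conditional law as for the image under $m$ of a typical tick. Since $m$ is a bijection, Lemma 6(iii) gives
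$$\mathbb P^0(m^2(a)\text{ lost}\mid\mathcal F_{k-2})=u,\qquad\mathbb P^0(m^2(a)\text{ doubled}\mid\mathcal F_{k-2})=u-O(e^{-cM}).\tag{2}$$

Let $\mathcal B'_k$ be the event that, for some such $a$, the tick $m^2(a)$ is irregular while $a$ or $m(a)$ is lost. In that case $m(a)$ or $m^2(a)$ is a replay. Lemma 7(b) gives $\mathbb P^0(\mathcal B'_k)=o(u)$, uniformly in $k$.

**Step 3: the limit.** Put $\tilde Z_k=Z_k$ if $\max_{i\le k}Z_i\le R$, and $\tilde Z_k=R+1$ otherwise. Let $F:\{0,\dots,R+1\}\to[0,1]$. On $\{\tilde Z_{k-2}=z\}$ with $1\le z\le R$, and outside $\mathcal B_k\cup\mathcal B'_k$,
$$F(\tilde Z_{k+1})-F(\tilde Z_k)=\sum_a\Big[\big(F(z+1)-F(z)\big)\mathbf 1_{m^2(a)\text{ doubled}}+\big(F(z-1)-F(z)\big)\mathbf 1_{m^2(a)\text{ lost}}\Big],$$
where $a$ ranges over the copies at level $k-2$. Indeed, if no copy at level $k$ is irregular, both sides vanish. If one is, then it is the only irregular copy at the three levels, and the copies at level $k$ are exactly the $z$ ticks $m^2(a)$.

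Let $Q$ be the generator with
$$QF(z)=z\big(F(z+1)+F(z-1)-2F(z)\big)\qquad(1\le z\le R),$$
and with absorbing states $0$ and $R+1$. Let $p_k$ be the law of $\tilde Z_k$. Combine (1), (2) and the bound $\mathbb P^0(\tilde Z_{k-2}\ne\tilde Z_k)\le4u$. The first three levels contribute an error $O(u)$, and we obtain
$$p_{k+1}=p_k(\mathrm{Id}+uQ)+e_k,\qquad\sum_{k\le\tau/u}\|e_k\|_1\to0.$$
For large $M$ the matrix $\mathrm{Id}+uQ$ is stochastic, so the errors are not amplified. Hence $\|p_k-p_1e^{(k-1)uQ}\|_1\to0$ uniformly in $k\le\tau/u$.

The generator $Q$ describes the critical linear birth–death process stopped at $R+1$. Started from 1, this martingale reaches $R+1$ with probability $1/(R+1)$. Letting $R\to\infty$ shows that the law of $Z_k$ is uniformly close to that of the unstopped process at time $s=(k-1)u$.

That law gives mass $s^{z-1}/(1+s)^{z+1}$ to each $z\ge1$, so its survival probability is $1/(1+s)$ (Kendall, 1948). Finally, $\rho(J,M)$ is nonincreasing in $J$ and $\tau$ is arbitrary. The convergence of $\rho$ is therefore uniform over all $J$. ∎

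### A.3 Proof of Theorem 3

Constants may now depend on $M$. Put $K=J-1$. By monotonicity we may assume that $K$ is even and positive.

Let $X_0=0$ be a typical tick of $N_J$, and let $Y_0$ be the tick before it. Let $X_n,Y_n$ be their $n$-th ancestors, and put $\mathcal G_n=\sigma(N_i:i\ge J-n)$. Given $\mathcal G_n$, the next step of either lineage is at most the distance to the $M$-th previous tick of an independent clock. This distance has a Gamma law of mean $M$.

**Step 1: the drift forgets the past.** Put $h_n=\mathbb E^0(X_0-X_n)$, so that $0\le h_{n+1}-h_n\le M$. We claim that
$$\big|\mathbb E^0[X_n-X_K\mid\mathcal G_n]-h_{K-n}\big|\le2M(M+1),\tag{3}$$
and likewise for $Y$.

Call a step *fresh* if a write occurs between the current tick and the previous tick of the same clock. The parent is then the latest write. Locating that write reveals nothing about earlier writes, so the further ancestry has the law of the ancestry of a typical tick.

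The gap before $X_{n+1}$ is at least the minimum of $M$ independent unit exponentials. Given $\mathcal G_n$, the step from $X_{n+1}$ is therefore fresh with probability at least $1/(M+1)$.

Let $\kappa$ count the steps from $X_n$ up to and including the first fresh one. Its conditional mean is at most $2(M+1)$. Conditionally on $\mathcal G_n$,
$$\mathbb E^0(X_n-X_K)=\mathbb E^0\big(X_n-X_{(n+\kappa)\wedge K}\big)+\mathbb E^0h_{(K-n-\kappa)^+}.$$
The first term lies in $[0,M\mathbb E^0\kappa]$ and the second in $[h_{K-n}-M\mathbb E^0\kappa,\,h_{K-n}]$. This proves (3).

**Step 2: the lower bound.** By (3), the martingale $\mathbb E^0[X_K\mid\mathcal G_n]$ has increments with bounded second moments. Thus $\mathbb E^0(X_0-X_K-h_K)^2\le CK$.

Take $w=\sqrt{2CK}\ge1$. The ticks of $N_J$ whose total delay is within $w$ of $h_K$ have intensity at least $1/2$. If $[0,w]$ contains such a tick, then a fixed interval of length $3w$ contains a tick of $N_1$ whose sample reaches worker $J$. The latter event has probability at most $3w\rho$. By Cauchy–Schwarz,
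$$w/2\le\sqrt{(w+w^2)\,3w\rho}.$$
Hence $\rho\ge1/(24w)$.

**Step 3: the upper bound.** The earliest copy of a sample at level $J$ is preceded by a tick carrying a different sample. Hence $\rho\le\mathbb P^0(X_K\ne Y_K)$.

Let $\Delta_n=\mathbb E^0[X_K-Y_K\mid\mathcal G_n]$. By (3), this martingale stays within a constant $C_0$ of $X_n-Y_n$. Its increments therefore have bounded conditional fourth moments. We need two further facts, both conditional on $\mathcal G_n$.

*(i) If $|X_n-Y_n|\le d$, then $X_{n+2}=Y_{n+2}$ with probability at least $e^{-d}2^{-M^2-M-1}$.*

Require that $N_{J-n-1}$ has no tick between $X_n$ and $Y_n$. Both parents are then among the same $M$ ticks. Require also that the events of buffer $J-n-2$ before $\min(X_n,Y_n)$ end with $M^2$ reads, one write and $M$ reads. After the $M^2$ reads, every entry has been read at least $M$ times. The final $M$ reads therefore all select the new write.

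*(ii) If $|\Delta_n|$ is large enough, then $|\Delta_{n+2}|\le|\Delta_n|-1$ with probability at least $c$.*

Say $X_n>Y_n$, and put $b=2C_0+3$. Require that the next clock has no tick in $[X_n-b,X_n]$, and at least $M$ ticks in each of $[X_n-b-1,X_n-b]$ and $[Y_n-1,Y_n]$. Require also that the following clock has at least $M$ ticks in the unit interval before each parent. The gap then shrinks by between $b-2$ and $b+2$.

Now let $V(x)=|x|+\sqrt{|x|}$. For $x\ge2$ and all real $\zeta$,
$$V(x+\zeta)\le V(x)+V'(x)\zeta-cx^{-3/2}\zeta^2+C\zeta^2\mathbf 1\{|\zeta|>x/2\}.$$
By (ii) and the fourth-moment bound, the two-step drift of $V(\Delta_n)$ is at most $-c'|\Delta_n|^{-3/2}+C'|\Delta_n|^{-2}$ when $|\Delta_n|$ is large. It is therefore negative beyond some threshold.

Below that threshold the drift is bounded, and by (i) the lineages merge with probability bounded away from zero. So, for a large constant $A$,
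$$U_n=\big(A+V(\Delta_n)\big)\mathbf 1\{X_n\ne Y_n\},\qquad n=0,2,\dots,K,$$
is a nonnegative supermartingale with $\mathbb E^0U_0\le C$. Whenever it is positive, it falls by at least 1 with conditional probability at least $c$.

Put $\lambda=K^{-1/2}$ and $\phi(v)=1-e^{-\lambda v}$. For $v,v'\ge0$,
$$\phi(v')\le\phi(v)+\phi'(v)(v'-v)-\tfrac12\lambda^2e^{-\lambda v}\mathbf 1\{v'\le v-1\}.$$
Taking expectations and summing over even $n<K$ gives
$$c\lambda^2\sum_n\mathbb P^0(0<U_n\le1/\lambda)\le\mathbb E^0\phi(U_0)\le C\lambda.$$
Markov's inequality gives $\mathbb P^0(U_n>1/\lambda)\le C\lambda$. Since $\mathbb P^0(U_n>0)$ is nonincreasing, averaging over $n$ yields $\mathbb P^0(X_K\ne Y_K)\le C/\sqrt K$. ∎

### A.4 Proof of Theorem 4

**(a)** The window $W_{n,j+1}$ ends when $W_{n+M,j}$ begins, and $W_{n-M,j}$ ends before $W_{n,j}$ begins. So once label $n$ is written to buffer $j$, it stays there until $W_{n,j+1}$ ends.

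Put $T_{0,j}=T_{n,0}=-\infty$. Let $T_{n,j}$ be the first tick of $N_j$ strictly after
$$\max(T_{n-1,j},\ T_{n,j-1},\ nq+jD).$$
We claim that if $T_{n,j}\in W_{n,j}$, and if $j=1$ or worker $j-1$ ever serves $n$, then worker $j$ serves $n$ by time $T_{n,j}$. The claim implies that any label $n$ served by worker $j$ is served by time $T_{n,j}$, because $T_{n,j}$ lies in or after the window.

We argue by induction on $n+j$. At the tick $T_{n,j}$ the label $n$ is available, since for $j>1$ it was written by time $T_{n,j-1}$. It is thus either already served or eligible. No smaller label $n'$ can be served at this tick, because $T_{n',j}<T_{n,j}$. This proves the claim.

The lateness $S_{n,j}=T_{n,j}-nq-jD$ satisfies
$$S_{n,j}=\max(S_{n-1,j}-q,\ S_{n,j-1}-D,\ 0)+E_{n,j},$$
where $E_{n,j}$ is a unit exponential independent of the maximum. Bound the exponential of the maximum by the sum of the three exponentials. For $\theta>0$, induction then gives
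$$\mathbb Ee^{\theta S_{n,j}}\le g:=\big(1-\theta-e^{-\theta q}-e^{-\theta D}\big)^{-1},$$
provided the bracket is positive. By the claim and a union bound, a label fails to be served by worker $J$ with probability at most $Jg\,e^{-\theta(Mq-D)}$.

Choose
$$\delta=(\log J)^{-1/2},\qquad x=\delta+(1+\delta)y,\qquad s=1-e^{-x},$$
$$\theta=(1-2\delta)s,\qquad q=x/\theta,\qquad e^{-\theta D}=\delta s.$$
Then $g=1/(\delta s)$ and $s\ge\delta/2$. The failure probability is at most $4\delta^{-4}J^{-\delta}=o(1)$.

Labels are issued at rate $1/q=(1-2\delta)\Phi(x)$. Since $\Phi(x)=\int_0^1e^{-xv}\,dv$ and $x\Phi(x)$ is increasing, we have $\Phi(x)\ge e^{-\delta}\Phi(y)/(1+\delta)$. This proves (a).

**(c)** Fix $T$, and write $n_j=n_j(T)$ and $r=n_J/T$. We may assume $r>0$. Note that $T\ge n_1\ge\dots\ge n_J$.

Condition on $N_1,\dots,N_j$ and on the auxiliary randomness. A sample that spends total time $\ell$ in buffer $j$ during $[0,T]$ is missed by worker $j+1$ in that period with probability at least $e^{-\ell}$. These times sum to at most $MT$. By Jensen's inequality,
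$$n_j-n_{j+1}\ge n_je^{-MT/n_j}\ge rTe^{-M/r}.$$
Summing over $j$ gives $(J-1)re^{-M/r}\le1$. So either $r<1/\log J$, or
$$r\le\frac{M}{\log(J-1)-\log\log J}.$$
Together with $r\le1$, this proves (c).

**(b)** By passing to subsequences we may assume that $y\to y_0\in[0,\infty]$. The cases $y_0=0$ and $y_0=\infty$ follow from (c). Otherwise $M\to\infty$.

Fix $x\in(0,y_0)$ and suppose that the throughput exceeds $\Phi(x)$. Put $\sigma=e^{-x}<\Phi(x)$ and $\ell=(M+1)/(\Phi(x)-\sigma)$. Choose a multiple $T$ of $\ell$ with $n_J\ge\Phi(x)T$, and cut $[0,T]$ into intervals of length $\ell$.

Suppose an interval contains $A$ writes to buffer $j$ and $P$ ticks of $N_{j+1}$. At least $(A-M-P)^+$ of the samples written in it are evicted unread. They are never written to that buffer again, so worker $j+1$ never sees them.

The variable $P$ is Poisson with mean $\ell$ and is independent of $A$. The average of $\mathbb EA$ over the intervals is at least $\Phi(x)\ell=\sigma\ell+M+1$. Jensen's inequality gives
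$$n_j-n_{j+1}\ge\frac T\ell\,\mathbb E(\sigma\ell+1-P)^+\ge\frac T\ell\,\mathbb P(P\le\sigma\ell).$$
By Stirling's formula and the identity $1-\sigma+\sigma\log\sigma=x(\Phi(x)-\sigma)$, the last probability is at least $e^{-xM-o(M)}$.

Summing over $j$ gives $(J-1)e^{-xM-o(M)}\le\ell=O(M)$. For large $J$ this contradicts $J=e^{y_0M+o(M)}$. The throughput is therefore eventually at most $\Phi(x)$. Letting $x\uparrow y_0$ proves (b). ∎
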